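# One Logging Policy Suffices: Near-Minimax Design for Evaluating Any Class of Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that evaluates policies offline usually has many candidates and one log. We ask how that log should be collected, and how large it must be, if every candidate is to be evaluated accurately. We allow any candidate class, any interval bounds on mean rewards, and any convex constraint on logging. No overlap is assumed.

We first show that one fixed logging policy, with an estimator that only reweights observed rewards, comes within a factor $O(\log^3 N)$ of the minimax error over all adaptive experiments and all estimators. The factor depends on the sample size $N$ alone, and it cannot be reduced below order $\log N/\log\log N$.

We then show that the cost of a class is governed by the length of the answer. If the table of policy values can be written to accuracy $\eta$ in $H$ nats, a fixed traffic split among the candidates attains error $O(\eta\log H)$ from $O(H\log H/\eta^2)$ observations, with no coverage coefficient. At a fixed error level, the worst-case sample size is $H^{1+\Theta(\eta)}$.

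## 1 Introduction

Off-policy evaluation (OPE) lets a firm study many decision rules while deploying only one. Consider a streaming platform with a single recommendation slot. Its candidate recommenders may combine several ranking models with many settings of their parameters. The platform logs data once, estimates the value of every candidate, and acts on whichever estimates stand out. It therefore needs all of the estimates to be accurate together.

Douglas, Persson, and Provost (2026) show that the logging policy strongly affects OPE accuracy. They organize its design by what the firm knows about the target policy and about the rewards. Their optimal designs assume overlap and inverse propensity weighting (IPW). They observe that overlap can be harmful in small samples, and they leave other estimators open. They also note that a firm often knows only a class of targets and a noisy reward model.

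Their framework raises two questions. First, how much does a firm lose by committing to a logging policy at all? It could instead revise its recommendations after every observation and then apply an arbitrary estimator. Second, once logging is optimized, what determines the amount of data that a class of candidates requires?

Variance calculations do not settle either question. They control candidates one at a time, and a union bound then multiplies the sample size by the logarithm of their number. For large classes this can square the cost of the experiment, as Section 2.3 shows.

**Summary of contributions.** Section 3 introduces a design program with linear constraints. It compares the information a logging policy collects with the information needed to identify a badly predicted candidate. Its value determines the minimax error up to logarithmic factors.

Section 4 answers the first question. A fixed logging policy with a weighting estimator loses at most a factor $O(\log^3N)$ against any adaptive experiment. With $N^{1+\delta}$ observations in place of $N$, it loses only a constant (Theorem 1). At equal sample sizes, a nearly logarithmic loss can be unavoidable (Theorem 2).

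Section 5 answers the second. At a given accuracy, the sample size is nearly linear in the metric entropy of the possible value tables, measured at a somewhat finer resolution (Theorem 3). We determine the order of the excess in the exponent (Theorem 4). No upper bound depends separately on the number of contexts, actions, or candidates.

## 2 Setting

Let $\mathcal X$ and $\mathcal A$ be finite sets of contexts and actions, and write $z=(x,a)\in\mathcal Z=\mathcal X\times\mathcal A$. Contexts arrive independently from a known distribution $p_X$. The reward at $z$ is Bernoulli with mean $\mu_z$. A policy $\pi$ has *design* $p_\pi(x,a)=p_X(x)\pi(a\mid x)$ and value $V(\pi)=\langle p_\pi,\mu\rangle$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants.

### 2.1 What the Designer Knows

The designer is given three objects.

1. **Candidates.** A finite class $\Pi$ of target policies.
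2. **Reward bounds.** Predictions $\hat\mu_z\in(0,1)$ and radii $0\le r_z\le\min(\hat\mu_z,1-\hat\mu_z)$ such that
$$\mu_z=\hat\mu_z+r_z\theta_z,\qquad \theta\in B:=[-1,1]^{\mathcal Z}.$$
The choice $\hat\mu=r=1/2$ represents no knowledge of rewards.
3. **Constraints.** A nonempty closed convex set $\mathcal P$ of permitted designs. It may impose a floor on predicted reward, limit the deviation from a production policy, or allow only mixtures of existing systems.

Put $v_z=\hat\mu_z(1-\hat\mu_z)$ and $\gamma_z=r_z^2/v_z\le1$. Let $t_\pi(z)=p_\pi(z)r_z$, so that
$$V(\pi)=\langle p_\pi,\hat\mu\rangle+\langle t_\pi,\theta\rangle .$$
With $T=\{\pm t_\pi:\pi\in\Pi\}$, define two seminorms:
$$\|\theta\|_\Pi=\max_{t\in T}\langle t,\theta\rangle,\qquad \|\theta\|_p^2=\sum_zp_z\gamma_z\theta_z^2 .$$
The first measures how much a prediction error matters to the candidates. The second measures how visible it is under the design $p$.

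### 2.2 Objective: Accuracy Across All Candidates

An *adaptive experiment* runs for $N$ rounds. It draws each action from a distribution that may depend on the current context and all earlier observations. Let $N_z$ count its visits to $z$. We require only that $(\mathbb E_\theta N_z/N)_z\in\mathcal P$ for every $\theta\in B$. A *static experiment* uses one logging policy $\pi_l$, with $p_{\pi_l}\in\mathcal P$, in every round.

The error of an experiment and an estimator $\hat V$ is
$$\mathrm{RMSE}=\sup_{\theta\in B}\Big(\mathbb E_\theta\max_{\pi\in\Pi}\big(\hat V(\pi)-V(\pi)\big)^2\Big)^{1/2}.$$
Deploying the candidate with the highest estimate loses at most twice this amount in expectation. By Jensen's inequality, estimators may be taken to be deterministic functions of the log.

A *weighting estimator* has the form
$$\hat V_w(\pi)=\langle p_\pi,\hat\mu\rangle+\frac1N\sum_{i=1}^N w_\pi(Z_i)\,(R_i-\hat\mu_{Z_i}),\tag{1}$$
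where $Z_i=(X_i,A_i)$ and the weights are fixed before logging. The choice $w_\pi=\pi/\pi_l$ gives IPW with a baseline. Clipped and shrunken weights are also included.

Let $\mathcal E_{\rm ad}(N)$ be the infimum of the RMSE over adaptive experiments and all estimators. Define $\mathcal E_{\rm st}(N)$ in the same way for static experiments, and $\mathcal E_{\rm w}(N)$ for static experiments with weighting estimators. Thus
$$\mathcal E_{\rm ad}(N)\le\mathcal E_{\rm st}(N)\le\mathcal E_{\rm w}(N).$$

### 2.3 Why Variance Is Not Enough

Take one context, unknown rewards, $K$ head items, and $2K$ tail items. For each head item, one candidate always recommends it. For each set of $K$ tail items, one candidate recommends uniformly from that set.

A logging policy that gives the tail a share $s$, and is uniform within each group, has
$$\max_\pi\sum_a\frac{\pi(a)^2}{\pi_l(a)}=\max\Big\{\frac K{1-s},\frac2s\Big\}.$$
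Minimizing this standard variance criterion gives $s=2/(K+2)$. The resulting policy needs order $K^2$ rounds just to see half of the tail. Minimizing the average over candidates instead gives the head an exponentially small share. Yet $s=1/2$ estimates every mean reward to any fixed accuracy in $O(K\log K)$ rounds.

The tail needs traffic because there is much to learn about it, although each tail candidate is easy to evaluate alone. A design criterion must account for this.

## 3 An Information Criterion for Logging Policies

Let $\xi$ be a random vector taking finitely many values in $B$. It represents a possible pattern of prediction errors. Define
$$I_\varepsilon(\xi)=\min\big\{I(\xi;\tau):\ \tau\in T,\ \ \mathbb E\langle\tau,\xi\rangle\ge\mathbb E\|\xi\|_\Pi-\varepsilon\big\},$$
where $I$ is mutual information and the minimum is over conditional laws of $\tau$ given $\xi$. This is the information needed to name a candidate whose predicted value is nearly the most wrong, together with the direction of the error. It depends only on the law of $\xi$.

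**Definition 1 (Design program).** For $\varepsilon>0$, let $D(\varepsilon)$ be the least $m\ge0$ for which some $p\in\mathcal P$ satisfies
$$I_\varepsilon(\xi)\le\tfrac1{16}+m\,\mathbb E\|\xi\|_p^2\qquad\text{for every such }\xi.\tag{2}$$
Set $D(\varepsilon)=\infty$ if there is no such $m$.

The constraints are linear in the allocation $mp$, and a finite minimum is attained because $\mathcal P$ is compact. They do not require $p$ to cover every action a candidate takes.

**Proposition 1 (Sufficiency).** *Let $\beta\ge2$, and let $J\ge1$ be an integer with $I_\varepsilon(\xi)\le\beta^J$ for all $\xi$. Log $n\ge8\beta D(\varepsilon)$ observations under a design attaining $D(\varepsilon)$. Then some weighting estimator has RMSE at most $(J+13)\varepsilon$.*

*Proof.* See Online Appendix A.2. ∎

**Proposition 2 (Necessity).** *Let $N\ge1$ and $\beta\ge2$ be integers. If $\varepsilon>C(1+\log_\beta N)^2\,\mathcal E_{\rm ad}(N)$, then $D(\varepsilon)\le\beta^2N/64$.*

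*Proof.* See Online Appendix A.3. ∎

The difficulty in Proposition 2 is that a hard pattern may affect only a few actions. An adaptive experiment could locate those actions and concentrate on them. We prevent this by superposing many independent copies of the pattern and clipping their sum to the reward bounds. An accurate estimator must recover each copy once the others are revealed. By symmetry, however, each copy receives only a small share of the information in the log.

## 4 Static versus Adaptive Logging

### 4.1 One Logging Policy Suffices

**Theorem 1.** *For every context distribution, candidate class, set of reward bounds, and constraint set, and all integers $n\ge N\ge1$,*
$$\mathcal E_{\rm w}(n)\le C\left(\frac{\log 2n}{\log(2n/N)}\right)^{3}\mathcal E_{\rm ad}(N).$$
*In particular, for every $\delta>0$,*
$$\mathcal E_{\rm w}(N)\le C\log^3(2N)\,\mathcal E_{\rm ad}(N),\qquad \mathcal E_{\rm w}(\lceil N^{1+\delta}\rceil)\le C(1+1/\delta)^3\,\mathcal E_{\rm ad}(N).$$

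**Corollary 1.** *Let $\varepsilon_N=\inf\{\varepsilon>0:D(\varepsilon)\le N/16\}$. Then*
$$\frac{c\,\varepsilon_N}{\log^2(2N)}\le\mathcal E_{\rm ad}(N)\le\mathcal E_{\rm w}(N)\le C\varepsilon_N\log(2N).$$

*Proof of both statements.* See Online Appendix A.4. ∎

The comparison holds separately for each design problem. Whatever the platform's candidates and reward bounds are, it can fix its propensities and estimation weights before the first user arrives. No adaptive experiment or other estimator improves its worst-case error by more than the stated factor.

### 4.2 A Logarithmic Loss Is Necessary

**Theorem 2.** *For infinitely many $N$ there is an instance with $\hat\mu=r=1/2$ and unconstrained logging in which*
$$\mathcal E_{\rm st}(N)\ge c\,\frac{\log N}{\log\log N}\;\mathcal E_{\rm ad}(N).$$

*Proof.* See Online Appendix B.1. ∎

In this instance, observations from rare contexts indicate which actions deserve attention in more common ones. A static experiment accumulates error across all of the contexts. An adaptive experiment incurs a substantial error in at most one context per candidate.

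## 5 The Cost of a Candidate Class

Call $(V(\pi))_{\pi\in\Pi}$ the *value table*. Let $H(\eta)$ be the logarithm of the smallest number of vectors needed to approximate every table arising from $\theta\in B$, to within $\eta$ in each entry. Someone who knew the rewards would need $H(\eta)$ nats to report the answer. This definition makes no reference to sampling or overlap.

### 5.1 Short Value Tables Are Cheap to Learn

Let $\sigma^2=\max_\pi\langle p_\pi,v\rangle$. This is at most $1/4$, and at most the largest predicted policy value.

**Theorem 3.**

*(a) If $\mathcal E_{\rm ad}(N)<\varepsilon$, then $N\ge(H(8\varepsilon)-1)/3$.*

*(b) Suppose $p_\pi\in\mathcal P$ for every candidate. Let $\eta>0$, let $H\ge\max\{2,H(\eta)\}$, and let $L\ge1$ be an integer. If*
$$n\ge C\,\frac{\sigma^2}{\eta^2}\,H^{1+1/L}\log H,$$
*then some fixed mixture of the candidates, with a weighting estimator, has RMSE at most $420L\eta$. In particular, $C\sigma^2H\log H/\eta^2$ observations give RMSE at most $C\eta\log H$.*

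*Proof.* See Online Appendix A.5. ∎

The logging policy in (b) is an ordinary A/B/n test with a suitable traffic split. Its value is therefore at least that of the worst candidate. Up to the stated logarithms, $H$ acts as the effective number of arms in the test.

Standard bounds multiply a coverage coefficient by a measure of class size. In Section 2.3 both factors are of order $K$, while $H(\eta)=O(K\log(2/\eta))$ for $\eta\le1$. Theorem 3 replaces the product by a single quantity for every class.

### 5.2 The Exponent Is Sharp

One might hope to remove both the factor $L$ and the exponent $1/L$ from Theorem 3(b). This is impossible, even with adaptivity.

**Theorem 4.** *For every integer $L\ge2$ and arbitrarily large $H$, there is an instance with $\hat\mu=r=1/2$ and unconstrained logging such that*
$$H(2/L)\le H\qquad\text{and}\qquad\mathcal E_{\rm ad}\big(\lceil H^{1+1/L}\rceil\big)\ge1/8.$$

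*Proof.* See Online Appendix B.2. ∎

**Corollary 2.** *Fix a sufficiently small $\eta>0$, and let logging be unconstrained. For arbitrarily large $H$, some instance with $H(\eta)\le H$ needs $H^{1+c\eta}$ observations to reach RMSE below $1/8$. For all large $H$, every such instance reaches this error with $H^{1+C\eta}$ observations from a static experiment.*

*Proof.* Apply Theorem 4 with $L=\lceil2/\eta\rceil$ and Theorem 3(b) with $L=\lfloor1/(3400\eta)\rfloor$. ∎

## 6 Discussion

The reward–coverage tradeoff of Douglas et al. (2026) acquires a third consideration when many candidates are evaluated together. Reward noise enters (2) through $\gamma$, and coverage enters through $p$. The term $I_\varepsilon$ records how many different ways the predictions can be wrong that matter to the candidates. It explains the tail's share of traffic in Section 2.3.

Binary rewards are not essential to Theorems 1 and 3. The loss of (1) is convex in the rewards, so Bernoulli rewards are least favorable for it among all $[0,1]$-valued rewards with the same means. Enlarging the reward model cannot decrease $\mathcal E_{\rm ad}$. Both theorems therefore hold when the worst case ranges over all such distributions.

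## 7 Related Work

Work on logging policy design has mainly optimized variance or coverage criteria, sometimes under safety constraints (Wan et al., 2022; Zhu & Kveton, 2022; Tucker & Joachims, 2023; Douglas et al., 2026). Gupta and Maji (2026) optimize the design for the difference between two policies. Biswas and Zhu (2026) adaptively minimize the largest asymptotic variance in a finite class, assuming pooled overlap. Dann et al. (2023) and Wen (2026) share observations across several targets. Ma et al. (2022) give finite-sample minimax results for one target and a given logger. Our benchmark optimizes the experiment and the estimator together for a whole class.

For policy selection, Dudík et al. (2011) use a minimax argument to find a mixture that controls every candidate's variance. Katz-Samuels et al. (2020) replace the union bound in linear bandits with a Gaussian-width design. Their lower bound in terms of that width applies to noninteractive maximum likelihood. Adaptivity can give polynomial gains in selection problems (Maiti et al., 2026). It can also do so when approximating linear operators on general symmetric convex sets (Heinrich, 2023; see Krieg et al., 2024). Linearity and convexity alone therefore do not suggest Theorem 1, whose proof uses the product form of the reward bounds.

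The closest predecessor of Theorem 3 is Hu et al. (2022). They characterize the sample complexity of outcome indistinguishability by the same kind of entropy, with a bound linear in the entropy up to a power of the accuracy. Their sampling distribution is given and their test functions are bounded. In OPE terms, this means bounded importance ratios, an assumption also present in the entropy bounds of Peshkin and Mukherjee (2001). Theorem 3 removes that assumption by choosing the logger. Theorem 4 shows that exact linearity is then lost.

Several ideas in the proofs come from elsewhere. The quantity $I_\varepsilon$ is a rate-distortion function for a decision problem, as in Russo and Van Roy (2022), and (2) resembles the allocation program of Graves and Lai (1997). Our duality argument for weights is in the spirit of Donoho (1994) and Juditsky and Nemirovski (2020). Bounding selection bias by mutual information is due to Russo and Zou (2016), with a multiscale version by Asadi et al. (2018). The superpositions are direct-sum arguments in the style of Bar-Yossef et al. (2004). We also use pooling as in group testing (Kautz & Singleton, 1964) and polynomial secret sharing (Shamir, 1979).

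## 8 Conclusion and Future Work

A fixed logging policy and fixed weights are nearly minimax for evaluating any class of candidates. With a well-chosen traffic split, the sample size is controlled by the description length of the value table.

**Limitations.** The context distribution is assumed known, and the reward bounds must be valid. The guarantees are worst-case within those bounds, so adaptivity may gain more at a particular reward vector. The constants are large. The design program has infinitely many constraints, and we give no efficient algorithm for the design or the weights.

**Future work.** The largest possible gain from adaptivity lies between orders $\log N/\log\log N$ and $\log^3N$, and its exact order remains open. Other questions are how to solve (2) for structured classes and how to treat sequential recommendations, where the attainable designs are themselves unknown.

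---

# Online Appendix

## A Proofs of the General Bounds

### A.1 Preliminaries

We use the chain rule, data processing, and the inequalities of Pinsker, Fano, and Donsker–Varadhan. We also use the bound $I(\xi;Y)\le\mathbb E\,\mathrm{KL}(P_{Y\mid\xi}\|P')$, valid for any fixed law $P'$. Absolute values, maxima, and inequalities of vectors are coordinatewise.

Let $P_\theta$ be the law of the log under an adaptive experiment. If $\theta'\in\frac12B$, the corresponding means satisfy $\mu'_z(1-\mu'_z)\ge v_z/2$. The Bernoulli divergence is at most $(\mu_z-\mu'_z)^2/(\mu'_z(1-\mu'_z))$. Hence the chain rule gives
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le2\sum_z\mathbb E_\theta[N_z]\,\gamma_z(\theta_z-\theta'_z)^2\qquad(\theta\in B,\ \theta'\in\tfrac12B).\tag{3}$$

For any finite-valued $Y$, choosing $\tau$ to maximize $\langle\tau,\mathbb E[\xi\mid Y]\rangle$ shows that
$$\mathbb E\big\|\mathbb E[\xi\mid Y]\big\|_\Pi\ge\mathbb E\|\xi\|_\Pi-\varepsilon\quad\Longrightarrow\quad I_\varepsilon(\xi)\le I(\xi;Y).\tag{4}$$

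**Lemma 1 (A pattern that defeats every design).** *If $0\le m<D(\varepsilon)$, there is a finite-valued pair $(\ell,\xi)$, with $\xi\in B$ having conditional law $\nu_\ell$, such that*
$$k:=\mathbb E\,I_\varepsilon(\nu_\ell)>\tfrac1{16}+m\sum_zp_z\gamma_z\rho_z\quad\text{for all }p\in\mathcal P,\qquad\text{where }\rho_z=\mathbb E\xi_z^2.\tag{5}$$

*Proof.* For each $p\in\mathcal P$, some law $\nu$ makes $I_\varepsilon(\nu)-\frac1{16}-m\,\mathbb E_\nu\|\xi\|_p^2$ positive. These functions of $p$ are affine. By compactness, the maximum of finitely many of them has a positive minimum on $\mathcal P$. By the minimax theorem, some convex combination of those functions is positive on $\mathcal P$. Take its weights as the law of $\ell$. ∎

### A.2 Proof of Proposition 1

Let $m=D(\varepsilon)$, and let $p$ satisfy (2).

**Step 1: deterministic vectors.** We claim that
$$\|\theta\|_\Pi\le2\varepsilon+8\varepsilon\sqrt m\,\|\theta\|_p\qquad(\theta\in B).\tag{6}$$
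Suppose first that $\theta\ne0$ and $m\|\theta\|_p^2\le1/16$. Apply (2) to $s\theta$, where $s$ is a uniform sign. It gives $\tau$ with $I(s;\tau)\le1/8$ and
$$\|\theta\|_\Pi-\varepsilon\le\mathbb E\langle\tau,s\theta\rangle\le\|\theta\|_\Pi\,\mathbb E\big|\mathbb E[s\mid\tau]\big|.$$
By Pinsker's inequality, the last expectation is at most $\sqrt{2I(s;\tau)}\le1/2$. Thus $\|\theta\|_\Pi\le2\varepsilon$. If $m\|\theta\|_p^2>1/16$, apply this to $\theta/(4\sqrt m\|\theta\|_p)$. This proves (6).

**Step 2: duality for the weights.** Put
$$G_z=\frac1n\sum_i\mathbf 1\{Z_i=z\}(R_i-\hat\mu_z).$$
The error of (1) at $\pi$ is $\langle w_\pi,G\rangle-\langle t_\pi,\theta\rangle$. The expected maximum of the squared errors is convex in $w$ and continuous in $(w,\theta)$. Priors on $B$ form a weakly compact convex set. By Sion's minimax theorem, it suffices to bound the error of the best weights under each prior.

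Fix a prior, and let $P$ be the joint law of $\omega=(\theta,\text{log})$. The best root mean squared error, say $d_*$, is the distance in $L_2(P;\ell_\infty^\Pi)$ from $(\langle t_\pi,\theta\rangle)_\pi$ to the subspace of vectors $(\langle w_\pi,G\rangle)_\pi$. Assume $d_*>0$. The Hahn–Banach theorem gives functions $g_\pi(\omega)$ with
$$\mathbb E_P\|g\|_1^2\le1,\qquad\mathbb E_P[g_\pi G]=0\ \text{ for all }\pi,\qquad d_*=\mathbb E_P\sum_\pi g_\pi\langle t_\pi,\theta\rangle .$$

Let $h=\mathbb E_P\|g\|_1\in(0,1]$. Define a law on pairs $(\omega,\pi)$ by $Q(d\omega,\pi)=|g_\pi(\omega)|P(d\omega)/h$. Let $s=\operatorname{sign}g_\pi(\omega)$ and $\xi_0=\mathbb E_Q[s\theta\mid\pi]\in B$. Then
$$\mathbb E_Q[sG\mid\pi]=0,\qquad d_*\le h\,\mathbb E_Q\|\xi_0\|_\Pi,\qquad\mathrm{KL}(Q_\omega\|P)\le\log(1/h^2).\tag{7}$$
The last bound is Jensen's inequality applied to the density $\|g\|_1/h$. Below, unmarked expectations and mutual informations refer to $Q$.

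**Step 3: little information implies a small conditional mean.** Put $b=\log(2/h^2)$. Let $Y$ be finite-valued and conditionally independent of $\omega$ given $\pi$. We claim that
$$n\,\mathbb E\big\|\mathbb E[\xi_0\mid Y]\big\|_p^2\le8\big(I(\omega;Y)+b\big).\tag{8}$$

For fixed $d\in B$, set
$$W_d=n\sum_z\frac{r_zd_z}{v_z}\,(p_zr_z\theta_z-G_z).$$
Under $P$ and given $\theta$, this equals $\sum_i(\mathbb E_\theta U_i-U_i)$ for the independent variables $U_i=r_{Z_i}d_{Z_i}(R_i-\hat\mu_{Z_i})/v_{Z_i}$. The bound on $r$ gives $|U_i|\le1$. It also gives $\mu_z\le2\hat\mu_z$ and $1-\mu_z\le2(1-\hat\mu_z)$. Hence $\mathbb E_\theta[(R_i-\hat\mu_z)^2\mid Z_i=z]\le2v_z$, and so $\mathbb E_\theta U_i^2\le2\|d\|_p^2$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E_Pe^{\pm W_d/4}\le e^{n\|d\|_p^2/8}$. Therefore $\mathbb E_Pe^{|W_d|/4}\le2e^{n\|d\|_p^2/8}$.

Now take $d=\mathbb E[\xi_0\mid Y=y]=\mathbb E[s\theta\mid Y=y]$. By (7), $\mathbb E[sW_d\mid Y=y]=n\|d\|_p^2$. The Donsker–Varadhan inequality yields
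$$\tfrac14n\|d\|_p^2\le\tfrac14\mathbb E\big[|W_d|\,\big|\,Y=y\big]\le\mathrm{KL}(Q_{\omega\mid y}\|P)+\log2+\tfrac18n\|d\|_p^2 .$$
The average of the divergence over $y$ is $I(\omega;Y)+\mathrm{KL}(Q_\omega\|P)$. With (7), this proves (8).

**Step 4: repeated compression.** Given $\xi_j$, draw $\tau_{j+1}$ from a conditional law attaining $I_\varepsilon(\xi_j)$, using fresh randomness. Put $\xi_{j+1}=\mathbb E[\xi_j\mid\tau_{j+1}]$. By induction and conditional independence, $\xi_{j+1}=\mathbb E[\xi_0\mid\tau_{j+1}]$. Moreover,
$$\mathbb E\|\xi_{j+1}\|_\Pi\ge\mathbb E\langle\tau_{j+1},\xi_j\rangle\ge\mathbb E\|\xi_j\|_\Pi-\varepsilon .$$

Let $u_j=m\,\mathbb E\|\xi_j\|_p^2$. Data processing gives $I(\omega;\tau_{j+1})\le I_\varepsilon(\xi_j)$. Since $n\ge8\beta m$, (8) and (2) imply
$$u_1\le\frac{\beta^J+b}\beta,\qquad u_{j+1}\le\frac{u_j+\frac1{16}+b}\beta .$$
Thus $u_J\le b+17/16$. By (6) and (7),
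$$d_*\le h\big(J\varepsilon+\mathbb E\|\xi_J\|_\Pi\big)\le(J+2)\varepsilon+8\varepsilon\,h\sqrt{\log(2/h^2)+17/16}.$$
The last term increases in $h$ on $(0,1]$ and is below $10.7\varepsilon$ at $h=1$. So $d_*\le(J+12.7)\varepsilon$ for every prior, which proves the proposition. ∎

### A.3 Proof of Proposition 2

Fix an adaptive experiment and an estimator with RMSE at most $\kappa>0$. Put
$$J=\lceil\log_\beta N\rceil+1,\qquad\Lambda=384+J,\qquad\varepsilon=(J+1)(4\Lambda+1)\kappa,\qquad m=\beta^2N/64 .$$
It suffices to show that $D(\varepsilon)\le m$. Suppose not, and take $(\ell,\xi)$, $k$, and $\rho$ from Lemma 1.

**Step 1: a two-point bound.** Let $\Delta=\max_\pi\|t_\pi\|_1$ and $a=1/(8\sqrt N)$. By (3), the laws at $\theta=\pm a\mathbf 1$ have divergence at most $1/8$, and hence total variation distance at most $1/4$. Some candidate's value differs by $2a\Delta$ between them. Therefore $\kappa\ge\frac34a\Delta$, which gives
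$$\Delta\le11\sqrt N\,\kappa.\tag{9}$$

**Step 2: superposition.** Partition $\mathcal Z$ into
$$\mathcal Z_0=\{\rho_z>\beta^{-2}\},\qquad\mathcal Z_j=\{\beta^{-j-2}<\rho_z\le\beta^{-j-1}\}\ \ (0<j<J),\qquad\mathcal Z_J=\{\rho_z\le\beta^{-J-1}\}.$$
For $0\le j\le J$ and $1\le i\le\beta^j$, draw independent copies $(\ell^{ji},\xi^{ji})$ of $(\ell,\xi)$ and independent uniform signs $s^{ji}$. For $z\in\mathcal Z_j$, set
$$S_z=\sum_is^{ji}\xi^{ji}_z,\qquad K_z=\sum_i(\xi^{ji}_z)^2,\qquad\theta_z=\frac{\operatorname{clip}(S_z)\,\psi(K_z)}{2\Lambda}.$$
Here $\operatorname{clip}$ truncates to $[-\Lambda,\Lambda]$, and $\psi(x)=\min\{1,\max\{0,2-x/\Lambda\}\}$.

Let $\theta^{-ji}$ be the same vector computed without copy $(j,i)$. Both vectors lie in $\frac12B$, and they agree outside $\mathcal Z_j$. For $z\in\mathcal Z_j$, the Lipschitz bounds for $\operatorname{clip}$ and $\psi$ give
$$|\theta_z-\theta_z^{-ji}|\le|\xi^{ji}_z|/\Lambda.\tag{10}$$
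Both coordinates vanish when $K_z\ge2\Lambda+1$. Consequently, for every outcome,
$$\sum_i(\theta_z-\theta_z^{-ji})^2\le\frac{2\Lambda+1}{\Lambda^2}\le\frac3\Lambda.\tag{11}$$

**Step 3: the log says little about one copy.** Run the experiment at this random $\theta$, and call its log $\mathcal D$. By convexity, $\bar p=(\mathbb EN_z/N)_z$ belongs to $\mathcal P$. Let $U^{ji}$ consist of all variables drawn in Step 2 except $\xi^{ji}$. By symmetry,
$$\iota_j:=I(\xi^{ji};\mathcal D\mid U^{ji})$$
does not depend on $i$. Since $U^{ji}$ determines $\theta^{-ji}$, (3) and (11) give
$$\beta^j\iota_j\le\sum_i\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^{-ji}})\le\frac{6N}\Lambda\sum_{z\in\mathcal Z_j}\bar p_z\gamma_z .$$
For $j<J$ we have $\beta^{-j}<\beta^2\rho_z$ on $\mathcal Z_j$. Also $\beta^J\ge N$, so $\iota_J\le6/\Lambda$. As $6/\Lambda\le1/64$, (5) implies
$$\sum_{j=0}^J\iota_j\le\frac1{64}+m\sum_z\bar p_z\gamma_z\rho_z<k.\tag{12}$$

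**Step 4: accurate estimates reveal that copy.** Draw one pair $(\ell,\xi)$. For each $j$, make a separate run of the construction and the experiment, with $(\ell^{j1},\xi^{j1})=(\ell,\xi)$ and all other randomness fresh. Let $Y_j=(U^{j1},\mathcal D)$ be taken from run $j$, and let $Y=(Y_0,\dots,Y_J)$.

The $Y_j$ are conditionally independent given $(\ell,\xi)$. In each run, $U^{j1}$ is independent of $\xi$ given $\ell$. Hence
$$I(\xi;Y\mid\ell)\le\sum_j\iota_j.\tag{13}$$

Fix a value of $\ell$ and condition on it. Let $t=t(\xi)\in T$ attain $\|\xi\|_\Pi$, and let $\xi_{[j]}=\xi\mathbf 1_{\mathcal Z_j}$. Then
$$\mathbb E\|\xi\|_\Pi-\mathbb E\big\|\mathbb E[\xi\mid Y]\big\|_\Pi\le\sum_j\mathbb E\big\langle t,\ \xi_{[j]}-\mathbb E[\xi_{[j]}\mid Y]\big\rangle.\tag{14}$$

We bound term $j$ using run $j$. Let $S'_z,K'_z$ be the sums without copy $(j,1)$, and put
$$O=\{z\in\mathcal Z_j:\ |S'_z|>\Lambda-1\ \text{ or }\ K'_z>\Lambda-1\}.$$
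This set is determined by $Y_j$ and is independent of $\xi$. On $\mathcal Z_j\setminus O$ neither truncation is active. Together with (10), this gives
$$\xi_{[j]}=2\Lambda s^{j1}(\theta-\theta^{-j1})+\delta,\qquad|\delta|\le3\cdot\mathbf 1_O .$$
Both $s^{j1}$ and $\theta^{-j1}$ are determined by $Y$, and $|\mathbb E[\delta\mid Y]|\le3\cdot\mathbf 1_O$. So term $j$ of (14) is at most
$$2\Lambda\,\mathbb E\big\|\theta-\mathbb E[\theta\mid Y]\big\|_\Pi+6\Delta\max_z\Pr(z\in O).\tag{15}$$

The estimate from run $j$ is a function of $Y$, and its expected maximum error is at most $\kappa$. The triangle inequality and conditional Jensen inequality give $\mathbb E\|\theta-\mathbb E[\theta\mid Y]\|_\Pi\le2\kappa$.

For the second part of (15), note that $(\beta^j-1)\rho_z\le1/\beta$ on $\mathcal Z_j$. For $|x|\le1$, both $\cosh(x\log\beta)$ and $\beta^{x^2}$ are at most $1+\beta x^2$. Thus each of $\mathbb E\beta^{S'_z}$, $\mathbb E\beta^{-S'_z}$, and $\mathbb E\beta^{K'_z}$ is at most $e$. By Markov's inequality,
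$$\Pr(z\in O)\le3e\,\beta^{1-\Lambda}\le\frac1{66N}.$$
By (9), the second part of (15) is at most $\kappa$.

The right side of (14) is therefore at most $(J+1)(4\Lambda+1)\kappa=\varepsilon$, for every value of $\ell$. Applying (4) and averaging over $\ell$ gives $k\le I(\xi;Y\mid\ell)$. This contradicts (12) and (13). ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Take $\beta=\lfloor2(n/N)^{1/3}\rfloor\ge2$ and any $\varepsilon$ allowed by Proposition 2. Then $8\beta D(\varepsilon)\le\beta^3N/8\le n$. Since $\|\xi\|_p\le1$, (2) gives $I_\varepsilon(\xi)\le\beta^2N$. Proposition 1 therefore applies with $J=2+\lceil\log_\beta N\rceil$. Taking the infimum over $\varepsilon$ gives
$$\mathcal E_{\rm w}(n)\le C(1+\log_\beta N)^3\,\mathcal E_{\rm ad}(N).$$
Finally, $\log\beta\ge\max\{\log2,\frac13\log(n/N)\}\ge\frac14\log(2n/N)$. This proves the theorem.

For the corollary, the lower bound is Proposition 2 with $\beta=2$. The upper bound is Proposition 1 with $\beta=2$ and $J=\lceil\log_2(2N)\rceil$, applied to any $\varepsilon$ with $D(\varepsilon)\le N/16$. ∎

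### A.5 Proof of Theorem 3

**Part (a).** Take a maximal family in $B$ whose value tables are pairwise more than $8\varepsilon$ apart. Its size $M$ is at least $e^{H(8\varepsilon)}$. An estimator with RMSE at most $\varepsilon$ identifies a uniformly chosen member with probability at least $15/16$, by Chebyshev's inequality. By (3) with $\theta'=0$, the log carries at most $2N$ nats about that member. Fano's inequality gives $\frac{15}{16}\log M\le2N+\log2$, so $H(8\varepsilon)\le3N+1$.

**Part (b).** Replace $\mathcal P$ by the convex hull of the $p_\pi$. We will show that
$$D(30\eta)\le C\sigma^2H\log H/\eta^2.\tag{16}$$
This suffices. Choosing $\tau$ from an $\eta$-approximation of the value table of $\xi$ shows that $I_{30\eta}(\xi)\le I_{2\eta}(\xi)\le H$. Proposition 1, with $\beta=2H^{1/L}$ and $J=L$, then gives RMSE at most $30(L+13)\eta\le420L\eta$. The last assertion of the theorem is the case $L=\lceil\log H\rceil$.

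To prove (16), let $h>0$ and suppose that $m:=\sigma^2h/\eta^2<D(30\eta)$. Take $(\ell,\xi)$ and $k$ from Lemma 1 with $\varepsilon=30\eta$.

**Step 1: remove small coordinates.** Let $\bar\xi_z=\xi_z\mathbf 1\{r_z|\xi_z|>\eta v_z/\sigma^2\}$. The definition of $\sigma^2$ gives $\|\xi-\bar\xi\|_\Pi\le\eta$. Also $r_z|\bar\xi_z|\le(\sigma^2/\eta)\gamma_z\xi_z^2$. Applying (5) at $p=p_\pi$ gives
$$\mathbb E\langle t_\pi,|\bar\xi|\rangle\le\frac{\sigma^2}\eta\cdot\frac km=\frac{\eta k}h\qquad\text{for every }\pi.\tag{17}$$

**Step 2: pool many copies.** Draw $M=\lceil h/k\rceil\le16h+1$ independent copies $(\ell^i,\xi^i)$. Let $q=\lceil16\log(2M)\rceil$. Choose words $c^1,\dots,c^M\in\{0,1\}^q$ with pairwise Hamming distance at least $q/4$. They exist because a uniformly random pair fails with probability at most $e^{-q/8}\le(2M)^{-2}$.

Define $2q+1$ vectors in $B$. Let $F_z$ be the entry of largest absolute value among $\bar\xi^1_z,\dots,\bar\xi^M_z$, breaking ties by index. For $b\le q$ and $a\in\{0,1\}$, let
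$$G^{b,a}=\max\{|\bar\xi^j|:c^j_b=a\},$$
where an empty maximum is zero. Let $Y$ list $\eta$-approximations of the value tables of these vectors, taken from a fixed optimal cover. The entropy of $Y$ is at most $(2q+1)H$.

**Step 3: decode each copy.** Put
$$O^i=\max_{j\ne i}|\bar\xi^j|,\qquad\bar G^i=\frac1q\sum_{b=1}^qG^{b,\,1-c^i_b}.$$
The distance property gives $O^i/4\le\bar G^i\le O^i$. The definition of $F$ gives $|F-\bar\xi^i|\le2O^i$. Hence the score $\Phi_i(t)=\langle t,F\rangle-8\langle|t|,\bar G^i\rangle$ satisfies
$$\langle t,\bar\xi^i\rangle-10\langle|t|,O^i\rangle\le\Phi_i(t)\le\langle t,\bar\xi^i\rangle\qquad(t\in T).$$

If $t=\pm t_\pi$, then $|t|=t_\pi$. So $Y$ determines every score to within $9\eta$. Let $\tau^i$ maximize the approximate score, and let $t^i=t^i(\xi^i)\in T$ attain $\|\xi^i\|_\Pi$. Then
$$\langle\tau^i,\xi^i\rangle\ge\Phi_i(\tau^i)-\eta\ge\Phi_i(t^i)-19\eta\ge\|\xi^i\|_\Pi-20\eta-10\langle|t^i|,O^i\rangle .$$
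By independence and (17),
$$\mathbb E\big[\langle|t^i|,O^i\rangle\mid\ell^i,\xi^i\big]\le(M-1)\eta k/h\le\eta .$$
Thus, for every value of $\ell^i$, the choice $\tau^i$ is feasible in the definition of $I_{30\eta}(\nu_{\ell^i})$. It follows that $k\le I(\xi^i;Y\mid\ell^i)$.

**Step 4: count information.** Since the copies are independent,
$$h\le Mk\le\sum_iI(\ell^i,\xi^i;Y)\le(2q+1)H\le\big(32\log(32h+2)+3\big)H .$$
This is false for $h=CH\log H$ with $C$ large enough, which proves (16). ∎

## B Constructions

In both constructions $\mu=(1+\theta)/2$. The action sets vary by context and can be padded to a common size with actions that no candidate uses. In the lower bounds, these extra actions have $\theta=0$. We write $\operatorname{avg}$ for a uniform average and $[m]=\{1,\dots,m\}$.

### B.1 Proof of Theorem 2

**The instance.** Let $L$ be large and let $W\in[L^7,2L^7)$ be a power of two. Put $Q=\sum_{b=1}^LW^{b-1}$ and $N=3Q^2$. Let $\chi_1,\dots,\chi_W$ be distinct nonconstant rows of the Sylvester–Hadamard matrix of order $2W$. They are orthogonal, take values $\pm1$, and have mean zero.

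Context $b\in[L]$ has probability $W^{b-1}/Q$. Its actions are the triples $(c,y,y')\in[W]^{b-1}\times[6Q]\times[2W]$. We call $c$ a *cell*. There are $Q$ cells in all.

A candidate is specified by a path $(j_1,\dots,j_L)\in[W]^L$ and signs $f_b\in\{\pm1\}^{6Q}$ for $b\in[L]$. Write $c_b=(j_1,\dots,j_{b-1})$. In context $b$, the candidate's density relative to the uniform policy $\pi_U$ is
$$1+\mathbf 1\{c=c_b\}f_b(y)\chi_{j_b}(y').$$
With $\alpha_c(y,j)=\operatorname{avg}_{y'}\theta(c,y,y')\chi_j(y')$, its value is
$$V(\pi)=V(\pi_U)+\frac1{2Q}\sum_{b=1}^L\operatorname{avg}_yf_b(y)\,\alpha_{c_b}(y,j_b).\tag{18}$$

**Static experiments.** Draw a uniform path and independent uniform signs $g_b(y)$. Set $\theta(c_b,y,y')=g_b(y)\chi_{j_b}(y')$, and set $\theta=0$ elsewhere. The actions of a static experiment are independent of the path. So cell $c_b$ receives $N/Q=3Q$ visits in expectation, and the fraction $u_b$ of its unvisited indices $y$ has mean at least $1/2$.

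Reversing all unvisited signs preserves the joint law of the path, the signs, and the log. It changes the value of the candidate with this path and $f=g$ by $Q^{-1}\sum_bu_b$. By the triangle inequality, the expected maximum error of any estimator is at least half the mean of this change. Thus $\mathcal E_{\rm st}(N)\ge L/(4Q)$.

**An adaptive experiment.** Use three stages of $Q^2$ rounds. The first runs $\pi_U$ and estimates $V(\pi_U)$ with root mean squared error at most $1/(2Q)$. In each later stage, every context $b$ arrives at least $W^{b-1}Q/2$ times, except with probability at most $Le^{-Q/8}$.

The second stage estimates $E_{c,j}=\operatorname{avg}_y\alpha_c(y,j)^2$. Bessel's inequality gives $\sum_jE_{c,j}\le1$. In each cell, take $\lfloor Q/4\rfloor$ independent pairs of observations. Each pair uses a common uniform $y$ and independent uniform $y',y''$. If its rewards are $R,R'$, then
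$$(2R-1)(2R'-1)\chi_j(y')\chi_j(y'')$$
has mean $E_{c,j}$. By Hoeffding's inequality, all the sample means are accurate to $L^{-2}$, except with probability $o(L^{-2})$.

*Flag* $(c,j)$ if its estimate is at least $2/L^2$. When the estimates are accurate, each cell has at most $L^2$ flags, and each unflagged pair has $E_{c,j}\le3/L^2$. Call $c_b$ *active* if $(c_i,j_i)$ is flagged for some $i<b$. In each context, the fraction of active cells is at most $L^3/W\le L^{-4}$.

The third stage can therefore take $\lfloor L^4/12\rfloor$ observations, with uniform $y'$, for every active $c$ and every $y$. Estimate $\alpha_c(y,j)$ by the sample mean of $(2R-1)\chi_j(y')$. There are $e^{O(L\log L)}$ triples $(c,y,j)$, and each estimate errs by more than $1/L$ with probability $e^{-\Omega(L^2)}$. So all are accurate to $1/L$, except with probability $o(L^{-2})$. Estimate $\alpha_c$ by zero in inactive cells or if a quota is not met. Substitute the estimates into (18).

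Suppose no failure occurs, and consider any path. Each term before its first flag has error at most $\sqrt3/L$. The first flagged term, if there is one, has error at most $1$. Each later term has error at most $1/L$. The sum in (18) therefore has error at most $1+\sqrt3$. On failure, which has probability $o(L^{-2})$, its error is at most $2L$.

Hence $\mathcal E_{\rm ad}(N)\le2/Q$ for large $L$, and $\mathcal E_{\rm st}(N)\ge(L/8)\,\mathcal E_{\rm ad}(N)$. Since $\log N=\Theta(L\log L)$, the theorem follows. ∎

### B.2 Proof of Theorem 4

**The instance.** Fix $L$ and let $M$ be a large integer. Put $k_j=M^j$ and $m_j=M^{L-j}$ for $j\in[L]$. Let $\mathbb F$ be a field of characteristic two with $6L^2M^L\le|\mathbb F|<12L^2M^L$. Identify each $[m_j]$ with a subset of $\mathbb F$, and fix a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$.

There are $L$ equally likely contexts. Context $j$ has actions $(c,y,y',s)\in[m_j]\times\mathbb F\times\mathbb F\times\{\pm1\}$, and we call $(j,c)$ a *cell*. For a function $P:\mathbb F\to\mathbb F$, let
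$$f_P(y,y',s)=s\,\chi(y'P(y)).$$
Then $\operatorname{avg}f_P=0$, and $\operatorname{avg}f_Pf_{P'}$ is the fraction of points at which $P$ and $P'$ agree.

A *node* of level $j$ is a sequence $u=(c_1,K_1,\dots,c_j,K_j)$, where $c_i\in[m_i]$ and $K_i$ is a polynomial over $\mathbb F$ of degree less than $k_i$. Its cell is $(j,c_j)$. Its parent $u^-$ omits the last pair. Starting from $P_\emptyset=0$, define
$$P_u(y)=K_j(y)+y^{k_j}\big(c_j+yP_{u^-}(y)\big).$$
Distinct nodes of level $j$ have distinct polynomials, of degree less than $\sum_{i\le j}(k_i+1)\le3M^j$. So there are at most $|\mathbb F|^{3M^j}$ such nodes, and any two of them satisfy $0\le\operatorname{avg}f_{P_u}f_{P_{u'}}\le1/(2L^2)$.

There is one candidate for each node of level $L$. Let $u_1,\dots,u_L$ be its prefixes. In context $j$, the candidate chooses $c=c_j$, uniform $y$ and $y'$, and $s=\chi(y'P_{u_j}(y))$. Let $\bar\theta_{j,c}$ be the mean of $\theta$ on a cell. Let $\alpha(u)$ be the mean of $\theta f_{P_u}$ on the cell of $u$. The candidate's value is
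$$\frac12+\frac1{2L}\sum_{j=1}^L\big(\bar\theta_{j,c_j}+\alpha(u_j)\big).\tag{19}$$

**The value table is short.** Call $u$ *heavy* if $|\alpha(u)|>1/L$. If a cell has $d$ heavy nodes, apply Cauchy–Schwarz to $\theta$ and the signed sum of their functions. This gives $d^2/L^2\le d+d^2/(2L^2)$, so $d\le2L^2$.

Record every cell mean to accuracy $1/L$. For every heavy node of level $j\ge2$, record the identity of its parent. Also record the values of $\alpha$, to accuracy $1/L$, at that parent and its ancestors. The logarithm of the number of possible records is at most
$$\sum_{j=1}^Lm_j\log(2L+1)+\sum_{j=2}^L2L^2m_j\Big(3M^{j-1}\log|\mathbb F|+L\log(2L+1)+1\Big).$$
This is at most $H:=C_LM^{L-1}\log M$, where $C_L$ depends only on $L$.

Evaluate (19) from the record, replacing each unrecorded $\alpha$ by zero. On any path, only the deepest heavy node can be both heavy and unrecorded. It contributes error at most $1$ to the sum. Every other node and every cell mean contributes at most $1/L$. Each value is thus recovered to within $3/(2L)$, and $H(2/L)\le H$.

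**The value table is hard to learn.** Let $N\le M^L/100$. We compare two priors.

- Under the *null prior*, each cell has $\theta=f_{S_{j,c}}$, for independent uniformly random functions $S_{j,c}:\mathbb F\to\mathbb F$.
- Under the *planted prior*, we also draw a uniform node of level $L$ and replace $S_{j,c_j}$ by $P_{u_j}$ for every $j$.

Under the planted prior, one candidate has value $1$. Under the null prior, a given $P_u$ agrees with its cell's function on at least a quarter of $\mathbb F$ with probability at most $2^{|\mathbb F|}|\mathbb F|^{-|\mathbb F|/4}$. There are at most $L|\mathbb F|^{|\mathbb F|/8}$ nodes. So, for large $M$, every candidate has value at most $5/8$ with null probability at least $0.99$.

We may strengthen the experiment by revealing $S_{j,c}(y)$ whenever it plays $(c,y,y',s)$ in context $j$. Draw $c_1,\dots,c_L$ under the null prior as well, independently of everything else.

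Given these indices and $K_1,\dots,K_{j-1}$, the polynomial $P_{u_j}$ is $K_j$ plus a fixed polynomial. Its values at any $k_j$ distinct points are therefore independent and uniform. It follows that, given the indices, a log with at most $k_j$ visits to $(j,c_j)$ for every $j$ has the same probability under both priors.

Under the null prior, the log is independent of the indices. By Markov's inequality, the probability that some visit limit is exceeded is at most
$$\sum_{j=1}^L\frac{N/L}{m_jk_j}=\frac N{M^L}\le0.01 .$$
The two laws of the log are thus within $0.01$ in total variation.

Consider the event $\max_\pi\hat V(\pi)\ge13/16$. Its null probability and the planted probability of its complement sum to at least $0.99$. So, under one of the priors, the maximum error is at least $3/16$ with probability at least $0.49$. The RMSE is then at least $0.7\cdot3/16>1/8$.

Finally, $H^{1+1/L}=O_L(M^{L-1/L}\log^2M)$. Hence $\lceil H^{1+1/L}\rceil\le M^L/100$ for all large $M$, which completes the proof. ∎
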